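# Stability at the Endpoint of Homotopic ℓ₀-Minimization With Gaussian Measurements Depends on the Prior

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Homotopic ℓ₀-minimization reconstructs an undersampled signal while deforming a concave prior toward the ℓ₀ quasi-norm. When the data are noisy or the signal is only compressible, ℓ₀ no longer distinguishes among the basic solutions, and the prior decides where the homotopy ends. We study this endpoint for global minimizers under exact data consistency, with $N$ real Gaussian measurements of a fixed signal of length $n$. Let $L=\log(en/N)$, and suppose that $n\ge2N$, $S\le(1-\delta)N$, and $N\ge2L^3/\delta$. With high probability, the endpoint of the logarithmic and $\ell_p$ priors has error at most $C_\delta(nL/N)^{S/(N-S)}$ times the combined size of the noise and the $S$-term tail. This factor is bounded once $N\ge S\log(en/S)$, and no decoder that succeeds with probability tending to one has a smaller exponent. In contrast, for $n\ge10N$ and $24\log n\le S<N$, the Laplace and Geman–McClure endpoints lose, with high probability, more than half of an equal-magnitude $S$-sparse signal under relative noise as small as $(3N/n)^S$.**

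*Index Terms*—**Compressive sensing (CS), continuation, instance optimality, nonconvex optimization, signal reconstruction.**

## I. INTRODUCTION

Undersampled magnetic resonance imaging (MRI) relies on images being close to sparse. They are seldom exactly sparse, and their measurements always contain noise. The value of a reconstruction method therefore depends on how it treats these small departures from the ideal model.

Trzasko and Manduca [1] proposed to reduce the sampling rate by solving a sequence of problems in which a concave prior approaches the ℓ₀ quasi-norm. Their procedure continues until the reconstruction stops changing. They considered four priors and reasoned that the choice among them should not matter in theory, since all four have the same limit [1, Sec. II-F]. For sufficiently sparse signals and clean data, such independence does hold [2].

In this paper, we ask what the homotopy converges to when the data have no sparse explanation, and whether that limit is still close to the signal. For global minimizers, exact data consistency, and Gaussian measurements, the four priors fall into two groups. The logarithmic and $\ell_p$ priors end at a stable decoder that uses neither the sparsity level nor the noise level. The Laplace and Geman–McClure priors end at decoders that can amplify noise exponentially in the sparsity level.

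The endpoints are identified in Section II-B, and the error bounds and their hypotheses are given in Sections II-C and II-D. Section III describes the method of proof, and Section IV gives examples. Complete proofs are in the Appendix.

## II. THEORY

### A. Measurement Model and Priors

Let $f\in\mathbb R^n$ be fixed, with the identity as sparsifying transform. Let $\Phi$ be an $N\times n$ matrix of independent standard Gaussians, and suppose we observe

$$y=\Phi f+\eta,\qquad \eta\sim\mathcal N(0,\nu^2I)\tag{1}$$

where $\nu\ge0$ and $\eta$ is independent of $\Phi$. Let $T$ index $S$ entries of $f$ of largest magnitude, and put

$$\varepsilon^2=\|f_{T^c}\|_2^2+\nu^2,\qquad L=\log(en/N).$$

We consider the equality-constrained form of the homotopy [1, eq. (40)],

$$\min_u\sum_i\rho(|u_i|)\quad\text{s.t. }\Phi u=y.\tag{2}$$

Here $\rho(x)$ is the $\ell_p$, logarithmic, Geman–McClure, or Laplace prior,

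$$x^p,\qquad \log(1+x/\sigma),\qquad \frac{x}{x+\sigma},\qquad 1-e^{-x/\sigma}\tag{3}$$

with $0<p<1$ and $\sigma>0$. All minimizers in this paper are global.

### B. The Endpoint of the Homotopy

For a set $B$ of $N$ indices, the *basic solution* $u^B$ equals $\Phi_B^{-1}y$ on $B$ and zero elsewhere. If $\nu>0$ or $\|f\|_0>N$, then almost surely every basic solution has exactly $N$ nonzero entries. All of them then solve the ℓ₀ problem.

The prior breaks this tie. Once $p$ or $\sigma$ is below a threshold depending on the data, every minimizer of (2) is a basic solution that

$$\begin{aligned}
&\text{minimizes }\textstyle\prod_{i\in B}|u_i^B| &&(\ell_p\text{ and logarithmic})\\
&\text{maximizes }\textstyle\sum_{i\in B}|u_i^B|^{-1} &&(\text{Geman–McClure})\\
&\text{minimizes }\mu(B)=\textstyle\min_{i\in B}|u_i^B| &&(\text{Laplace}).
\end{aligned}\tag{4}$$

We call these solutions *endpoints*. The role of basic solutions, and of $\sum\log|u_i|$ as a limit of $\ell_p$, is classical [3]. Our concern is the accuracy of the three rules in (4).

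### C. Stability of the Logarithmic and ℓp Priors

Fix $\delta\in(0,1)$ and suppose that

$$n\ge2N,\qquad S\le(1-\delta)N,\qquad N\ge2L^3/\delta,\qquad \varepsilon>0.\tag{5}$$

Theorem 1 shows that, with probability at least $1-Ce^{-cN/L}$, the minimum-product endpoint satisfies

$$\|u-f\|_2\le C\left(\frac{nL}{N}\right)^{S/(N-S)}\varepsilon\tag{6}$$

where $c,C>0$ depend only on $\delta$. For the logarithmic prior, the limit need not be reached. The same bound holds simultaneously for all

$$0<\sigma\le\sigma_0:=\varepsilon N^{-1/2}L^{-3L}.\tag{7}$$

If also $N\ge S\log(en/S)$, the factor in (6) is bounded, so the endpoint is $\ell_2$ instance optimal in probability. At lower sampling rates, including rates below $2S$, the factor grows as a power of $n/N$. Theorem 3 shows that the exponent $S/(N-S)$ is necessary for recovery with probability tending to one, even for a decoder that knows $S$ and $\nu$.

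### D. Instability of the Laplace and Geman–McClure Priors

Now let $f$ have unit norm and exactly $S$ nonzero entries, all of equal magnitude. Suppose that

$$n\ge10N,\qquad 24\log n\le S<N,\qquad (3N/n)^S\le\nu\le1.\tag{8}$$

Theorem 2 shows that, with probability at least $1-C/N$, both remaining endpoints vanish on more than half of the support of $f$. At the smallest noise level in (8), their error is at least $2^{-1/2}(n/(3N))^S\nu$.

Both rules reward a single exceptionally small entry. Incorrect supports are so numerous that one of them supplies such an entry by chance. The product rule instead gives a correct support credit for all $N-S$ of its small entries.

### E. Relation to Earlier Stability Results

Cohen, Dahmen, and DeVore [4] established $\ell_2$ instance optimality in probability with a decoder that knows $S$. Wojtaszczyk [5] obtained it for equality-constrained $\ell_1$-minimization. The closest result to ours is that of Saab and Yılmaz [6, Th. 2.14], who proved it for each fixed $p\in(0,1)$ when $n\ge N\log^2N$ and $S\le c_1N/\log(n/N)$. Their constants depend on $p$, so their theorem gives no bound at the endpoint. Under (5), the bound (6) covers that endpoint and extends to sparsity levels $(1-\delta)N$.

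Wu and Verdú [7] obtained stability near the minimum sampling rate for random signals of known distribution. Analyses of minimum-norm interpolation, such as [8], concern convex priors. Morita and Ohzeki [9] use state evolution to predict the error of tuned logarithmic regularization. We know of no earlier error bounds for the rules in (4).

## III. METHODS

As in [5] and [6], we compare a minimizer with a feasible point that keeps the large entries of $f$ and represents the remaining data economically. A bound on an $\ell_p$ quasi-norm of that representation is no longer sufficient. The comparison point must be a basic solution with a nearly optimal product.

Lemma 2 bounds from below the product of every basic solution with a given error. Relative to the typical size of an error coordinate, the choice of support can gain a factor of order at most $Le^L$ per entry. Lemmas 3 and 4 attain this gain on the $N-S$ entries outside $T$. Comparing the two bounds leaves $S$ unmatched factors to be shared among $N-S$ entries, which gives (6).

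The construction runs orthogonal matching pursuit (OMP) in stages. Each OMP step selects the column with the largest absolute inner product with the residual, and then projects the target off all selected columns. To avoid losing a power of $L$, we need the residual to decay with exponent

$$\Lambda(L)=L+\tfrac32\log L\tag{9}$$

including the second term. The proof combines Tukey's statistically equivalent blocks [10] with the correlation structure of OMP residuals used by Fletcher and Rangan [11].

## IV. EXAMPLES

The rules in (4) already disagree for

$$\Phi=\begin{bmatrix}1&0&0.1\\0&1&0.008\end{bmatrix},\qquad f=(1,\,0.1,\,0),\qquad y=\Phi f.$$

The basic solutions are $f$, $(-0.25,0,12.5)$, and $(0,0.02,10)$, with products $0.1$, $3.125$, and $0.2$. The logarithmic and $\ell_p$ homotopies end at $f$. The other two end at $(0,0.02,10)$.

Next take Gaussian measurements with $n=25N$, which is the sampling fraction of [1, Fig. 1]. Let $N=2S$ be large, and let $f$ be as in Section II-D. With high probability, the minimum-product endpoint has error at most an absolute constant times $\nu$. On the same data, the other two endpoints have error at least $1/\sqrt2$, even when $\nu=0.12^S$.

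## V. CONCLUSION

Priors with the same ℓ₀ limit can give very different reconstructions. In the Gaussian, equality-constrained setting, the logarithmic and $\ell_p$ homotopies can be run to completion with the optimal noise exponent under (5). The Laplace and Geman–McClure homotopies eventually lose the signal under (8).

We have not determined how small $\sigma$ must be for this loss to occur. Our results also do not cover Fourier sampling, a data tolerance matched to the noise, or the local minimizers computed by the numerical scheme of [1].

## APPENDIX
## ERROR BOUNDS AT THE ENDPOINT OF THE HOMOTOPY

Below, $\|\cdot\|$ is the Euclidean norm, $\gamma$ is standard Gaussian measure, and $s_{\min}$ is the smallest singular value. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters $\delta$, $A$, or $\alpha$ of the statement. We use three facts about standard Gaussian matrices.

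- **(G1)** For $a\ge b$, the singular values of an $a\times b$ matrix lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [12, Ch. 9].
- **(G2)** For $d\ge8$, a $d\times\lfloor d/2\rfloor$ matrix satisfies $\mathbb P(s_{\min}\le\theta\sqrt d)\le(2e\theta)^{d/2}$ [13, Prop. 10.4].
- **(G3)** With probability at least $1-Ce^{-cd}$, every $h$ in the kernel of a $d\times2d$ matrix satisfies $\|h\|\le C\|h\|_1/\sqrt d$ (Kashin's theorem; see [12, Ch. 10]).

These give a fourth.

- **(G4)** With probability at least $1-Ce^{-cd}$, a $d\times2d$ matrix $G$ admits, for every $z$, a solution of $Gv=z$ on $d$ columns with $\|v\|\le C\|z\|/\sqrt d$.

Indeed, the least-norm solution $v_0$ obeys this norm bound by (G1). A basic $\ell_1$ minimizer $v$ then has $\|v-v_0\|\le 2C\|v_0\|_1/\sqrt d\le C'\|v_0\|$ by (G3).

Write $\Pi_\sigma(B)=\prod_{i\in B}(|u^B_i|+\sigma)$. Four lemmas precede the theorems.

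***Lemma 1:*** Suppose that every $N$ columns of $\Phi$ are independent. For each prior in (3), minimizers of (2) exist and are basic solutions. For the logarithmic prior they minimize $\Pi_\sigma$, and for sufficiently small $p$ the $\ell_p$ minimizers minimize $\Pi_0$. If every $u^B$ has $N$ nonzero entries, then (4) holds for sufficiently small $p$ or $\sigma$.

*Proof:* Suppose that $u$ is feasible and $h\ne0$ is a null vector supported in the support of $u$. The objective at $u+sh$ is nonnegative and strictly concave on the maximal interval about $s=0$ where no sign changes. It is therefore strictly smaller at some finite end of that interval, where the support is also smaller. Repeating this step reaches one of the finitely many basic solutions.

At $u^B$, the logarithmic objective is $\log\Pi_\sigma(B)-N\log\sigma$. If all entries on $B$ are nonzero, the other objectives are

$$N+p\log\Pi_0(B)+O(p^2),\qquad N-\sigma\sum_{i\in B}|u_i^B|^{-1}+O(\sigma^2),\qquad N-\sum_{i\in B}e^{-|u_i^B|/\sigma}.$$

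Comparing finitely many such expressions gives (4). If some $u^B$ has fewer than $N$ nonzero entries, then so does every $\ell_p$ minimizer for small $p$, and its product is zero. ∎

***Lemma 2:*** Let $R,\lambda>0$, $t=R/\sqrt N$, $m_i=\max(t,|f_i|)$, and $E_B^2=\|u^B-f\|^2+\nu^2$. With probability at least $1-e^{-\lambda}$, every $B$ with $R/2<E_B\le R$ satisfies

$$\Pi_0(B)\ge e^{-2\lambda}\left(\frac{c}{Le^L}\right)^Nt^{N-S}\prod_{i\in T}m_i.\tag{10}$$

*Proof:* Put $s_B^2=\|f_{B^c}\|^2+\nu^2$. We may assume $s_B>0$, since otherwise $E_B=0$. On $B$ we have $u^B=f_B+s_B\Phi_B^{-1}g$, where $g$ is standard Gaussian and independent of $\Phi_B$. The kernel of $[\Phi_B,g]$ is a uniformly random line. Hence $u^B$ has the multivariate Cauchy density

$$\frac{\Gamma((N+1)/2)}{\pi^{(N+1)/2}}\cdot\frac{s_B}{(s_B^2+\|u-f_B\|^2)^{(N+1)/2}}.\tag{11}$$

The expression in parentheses in the last denominator is $E_B^2$. Where $R/2<E_B\le R$, the density is thus at most

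$$N^{N/2}E_B^{-N}\le(2/t)^N\le(2\sqrt e/t)^Ne^{-\|u-f_B\|^2/(2t^2)}.$$

Let $\beta=1-1/(2L)$. Then

$$\frac1t\int\left(\frac{m_i}{|x|}\right)^\beta e^{-(x-f_i)^2/(2t^2)}\,dx\le CL.$$

To see this, note that $|x|\ge m_i/2$ contributes at most $2\sqrt{2\pi}$. On $|x|<m_i/2$, the power integrates to at most $4Lm_i$, and the Gaussian factor is at most $Ce^{-m_i^2/(8t^2)}$.

There are at most $e^{NL}$ sets $B$, so

$$\mathbb E\sum_B\mathbf 1(R/2<E_B\le R)\prod_{i\in B}\left(\frac{m_i}{|u^B_i|}\right)^\beta\le(CLe^L)^N.$$

Since $1/\beta\le1+1/L\le2$, Markov's inequality gives, with the stated probability,

$$\Pi_0(B)\ge e^{-2\lambda}\left(\frac{c}{Le^L}\right)^N\prod_{i\in B}m_i$$

for all these $B$. Finally, $\max(1,x)\le e^{x^2/2}$ and $\|f_{B^c}\|\le R$ imply $\prod_{T\setminus B}(m_i/t)\le e^{N/2}$. Therefore $\prod_Bm_i\ge e^{-N/2}t^{N-S}\prod_Tm_i$. ∎

***Lemma 3:*** Fix $A\ge1$. Let $G$ be a $d\times M$ standard Gaussian matrix, where $\ell=\log(M/d)$ is sufficiently large in terms of $A$ and $d\ge\ell^2$. Run OMP on a fixed $z\ne0$ for $m=\lfloor d/2\rfloor$ steps. With probability at least $1-e^{-Ad}$, the residuals $r_j$ and the matrix $H$ of selected columns satisfy

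$$\|r_j\|\le C\|z\|(1-j/d)^{\Lambda(\ell)}\quad(0\le j\le m),\qquad s_{\min}(H)\ge c\sqrt d.\tag{12}$$

*Proof:* Write $\Lambda=\Lambda(\ell)$, so that $\Lambda\le2\ell$. Put $\hat r_j=r_j/\|r_j\|$ and $t_j=\log(\|z\|/\|r_j\|)$. Let $g_j$ be the $j$th selected column, and set

$$\tau_j=|\langle g_j,\hat r_{j-1}\rangle|,\qquad \mathcal K_j=\{x:|\langle x,\hat r_{i-1}\rangle|\le\tau_i\text{ for all }i\le j\}.$$

*Step 1: The law of the run.* Given the indices and values of $g_1,\dots,g_{j-1}$, the other columns are independent, each with law $\gamma$ conditioned on $\mathcal K_{j-1}$. Thus $\gamma(\mathcal K_j)/\gamma(\mathcal K_{j-1})$ is conditionally the maximum of $M-j+1$ independent uniform variables. It follows that

$$\gamma(\mathcal K_m^c)\le-\log\gamma(\mathcal K_m)=\sum_{j\le m}\frac{\xi_j}{M-j+1}$$

with independent standard exponentials $\xi_j$.

Both the conditioning and the $j$th selection involve only components in $\operatorname{span}(z,g_1,\dots,g_{j-1})$. Let $\chi_j$ be the squared distance of $g_j$ from this span. The $\chi_j$ are therefore independent chi-squared variables with $d-j$ degrees of freedom. Since the residuals are nested orthogonal projections,

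$$2(t_j-t_{j-1})=\log(1+\tau_j^2/\chi_j),\qquad\langle\hat r_i,\hat r_j\rangle=e^{-|t_j-t_i|}.\tag{13}$$

The variables $\xi_j$ and $|\chi_j-(d-j)|/\sqrt d$ are uniformly subexponential. Chernoff bounds give $A_1=A_1(A)\ge1$ such that, except with probability $e^{-Ad}/2$,

$$\gamma(\mathcal K_m^c)\le A_1e^{-\ell},\qquad\max_j\chi_j\le A_1d,\qquad\sum_j|\chi_j-(d-j)|\le A_1d^{3/2}.\tag{14}$$

Steps 2 and 3 are deterministic consequences of (14).

*Step 2: Few selected correlations are small.* Let $\psi(\tau)$ be the two-sided standard Gaussian tail. Since $\psi(\tau_j)\le A_1e^{-\ell}$, we have $\tau_j^2\ge\ell$. Then (13) gives $t_j-t_{j-1}\ge\ell/(4A_1d)$.

Put $\zeta_j=(\Lambda-\tau_j^2/2)_+$. Fix $0<x\le\Lambda-\ell/2$, and let $\tau^2=2(\Lambda-x)$ and $J=\{j:\zeta_j\ge x\}$. For $j\in J$, the set $F_j=\{w:|\langle w,\hat r_{j-1}\rangle|>\tau\}$ lies in $\mathcal K_m^c$ and has measure $\psi(\tau)$.

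Form $J'$ by keeping every $b$th element of $J$, starting with the first, where $b=\lceil128A_1d/\ell^2\rceil$. Then $|J|/b\le|J'|\le\ell^2$. If $i$ and $j$ are $k$ places apart in $J'$, their directions have correlation $0\le\varrho\le e^{-32k/\ell}$. On $F_i\cap F_j$, the sum or the difference of the two inner products exceeds $2\tau$ in magnitude. Because $\psi(s)e^{s^2/2}$ is decreasing,

$$\gamma(F_i\cap F_j)\le2\psi\Big(\tau\sqrt{\tfrac{2}{1+\varrho}}\Big)\le2\psi(\tau)e^{-\ell(1-\varrho)/4}\le2\psi(\tau)\big(e^{-4k}+e^{-\ell/8}\big).$$

For large $\ell$, the sum of these bounds over $1\le k\le\ell^2$ is at most $\psi(\tau)/2$. Bonferroni's inequality now gives $|J'|\psi(\tau)/2\le A_1e^{-\ell}$. Also $\psi(\tau)\ge ce^{x-\ell}\ell^{-2}$ and $b\le Cd/\ell^2$, so $|J|\le Cde^{-x}$. No $\zeta_j$ exceeds $\Lambda-\ell/2$, and integration over $x$ yields $\sum_j\zeta_j\le Cd$.

*Step 3: Decay of the residual.* In (13), replace $\tau_j^2$ by the no larger number $2(\Lambda-\zeta_j)$. The resulting logarithm is convex in $\chi_j$, and its tangent at $d-j$ gives

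$$t_j-t_{j-1}\ge\frac{\Lambda-\zeta_j}{d-j}-C\,\frac{\ell^2+\ell|\chi_j-(d-j)|}{d^2}.$$

Summing, and using Step 2, (14), and $d\ge\ell^2$, we obtain

$$t_j\ge\Lambda\log\frac d{d-j}-C_1.\tag{15}$$

This is the first assertion of (12).

*Step 4: Conditioning of the selected columns.* Divide $1,\dots,m$ into consecutive blocks of length $k=\lceil d/\ell\rceil$, the last possibly shorter. Call an ordered $m$-tuple of columns *fast* if its successive projection residuals satisfy (15) at the end of every block. Fastness and $s_{\min}$ are unchanged by permutations within blocks. Up to these permutations, the number of tuples is at most

$$e^{m+k}(M/k)^m\le C^d(\ell e^\ell)^m.$$

For a fixed tuple, put $\Delta_j=t_j-t_{j-1}$. The variables $e^{-2\Delta_j}$ are independent with laws $\mathrm{Beta}((d-j)/2,1/2)$. Let $w_j=d-j^+-k$, where $j^+$ is the end of the block containing $j$. These weights are positive, nonincreasing, and constant on blocks. For a fast tuple, summation by parts gives

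$$\sum_jw_j\Delta_j\ge\sum_j\frac{\Lambda w_j}{d-j+1}-C_1d\ge m\Lambda-Cd.$$

On the other hand, $d-j-w_j\ge k$, and the beta function obeys $\mathrm B(s,1/2)\asymp s^{-1/2}$ for $s\ge1/2$. Hence

$$\mathbb Ee^{w_j\Delta_j}=\frac{\mathrm B((d-j-w_j)/2,\,1/2)}{\mathrm B((d-j)/2,\,1/2)}\le C\sqrt\ell.$$

By Markov's inequality and (9), a fixed tuple is fast with probability at most $C^d(\ell e^\ell)^{-m}$.

In the QR factorization of a fixed Gaussian tuple, the two factors are independent. Fastness depends only on the orthogonal factor, and $s_{\min}$ only on the triangular factor. By (G2), the probability that some fast tuple has $s_{\min}\le\theta\sqrt d$ is at most $C^d(2e\theta)^{d/2}$. For small enough $\theta=\theta(A)$, this is at most $e^{-Ad}/2$. The OMP tuple is fast under (14), which completes the proof. ∎

***Lemma 4:*** Assume (5) and put $D=N-S$. With probability at least $1-Ce^{-cN/L}$, some basic solution $u^B$ with $B\supseteq T$ satisfies

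$$\|u^B_T-f_T\|\le C\sqrt L\,\varepsilon,\qquad\prod_{i\in B\setminus T}(|u_i^B|+\sigma_0)\le\left(\frac{C\varepsilon}{Le^L\sqrt N}\right)^D.\tag{16}$$

*Proof:* Let $z=\Phi f_{T^c}+\eta$, and let $P_0$ project onto the orthogonal complement of the columns in $T$. By (G1) and a union bound, except with probability $Ce^{-cN}$,

$$\|z\|\le2\varepsilon\sqrt N,\qquad s_{\min}(\Phi_T)\ge c\sqrt N,\qquad\max_{|B|=N}\|\Phi_B\|\le C\sqrt{NL}.\tag{17}$$

It suffices to find $v$, on $D$ columns outside $T$, with $P_0\Phi v=P_0z$, $\|v\|\le C\varepsilon$, and the product bound in (16). The corresponding basic solution then has $u_T^B-f_T=\Phi_T^\dagger(z-\Phi v)$, and (17) gives the first bound in (16).

Let $L_0$ be a sufficiently large constant depending on $\delta$. If $L\le L_0$, apply (G4) to the projections of any $2D$ fixed columns outside $T$. This gives $\|v\|\le C\varepsilon$, and the arithmetic–geometric mean inequality gives the product bound. From now on, $L>L_0$.

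*Step 1: The construction.* Set $d_0=D$ and $d_{q+1}=\lceil d_q/2\rceil$, and let $Q$ be the first index with $d_Q\le D/L$. Then $d_Q\ge D/(2L)\ge L^2$ and $d_{q+1}\le2d_q/3$. Among the $\lfloor n/4\rfloor$ indices of $T^c$ where $|f_i|$ is smallest, choose disjoint groups with

$$|U_q|=\lfloor nd_q/(16N)\rfloor\quad(q<Q),\qquad|U_Q|=2d_Q.$$

They fit because $\sum_{q<Q}d_q\le3N$ and $L$ is large. Since $|T^c|\ge n/2$, every index in these groups has $f_i^2\le4\varepsilon^2/n$, and $\sum_q\|f_{U_q}\|^2\le\varepsilon^2/2$.

We select columns in order. Let $P_j$ project off $\Phi_T$ and the first $j$ selected columns, and put $j_q=D-d_q$. At stage $q<Q$, run $\lfloor d_q/2\rfloor$ steps of OMP with matrix $P_{j_q}\Phi_{U_q}$ and target $P_{j_q}z$. At stage $Q$, select the last $d_Q$ columns by (G4).

*Step 2: Dependence on the target.* The groups contribute to $z$, so Lemma 3 does not apply directly. Condition on $\Phi_T$, $z$, and all groups before $U_q$. Put

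$$z_q=z-\sum_{l<q}\Phi_{U_l}f_{U_l},\qquad\varepsilon_q^2=\varepsilon^2-\sum_{l<q}\|f_{U_l}\|^2,\qquad\kappa=\frac{\|f_{U_q}\|^2}{\varepsilon_q^2}.$$

Then $\kappa\le\min(1/2,\,8|U_q|/n)$. If $\kappa=0$, the conditional law of $\Phi_{U_q}$ is standard Gaussian. Otherwise, only the vector $\Phi_{U_q}f_{U_q}/\|f_{U_q}\|$ is affected, and its law becomes $\mathcal N(\sqrt\kappa\,z_q/\varepsilon_q,(1-\kappa)I)$. Under the standard law, the likelihood ratio has second moment

$$(1-\kappa^2)^{-N/2}\exp\left(\frac{\kappa\|z_q\|^2}{(1+\kappa)\varepsilon_q^2}\right).$$

This is at most $e^{5\kappa N}$ when $\|z_q\|\le2\varepsilon_q\sqrt N$, a condition that fails with probability at most $e^{-N/2}$. By Cauchy–Schwarz, an event of standard Gaussian probability $\omega$ then has conditional probability at most $e^{5\kappa N/2}\sqrt\omega$.

For $q<Q$, we have $\kappa N\le d_q/2$ and $L-5\le\log(|U_q|/d_q)\le L$. Lemma 3 with $A=5$ therefore fails with conditional probability at most $e^{-d_q}$. For $q=Q$, we have $\kappa N\le16e^{1-L}d_Q$, so (G4) fails with conditional probability at most $Ce^{-cd_Q}$. The total failure probability is at most $Ce^{-cN/L}$. Assume now that all stages succeed and that (17) holds.

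*Step 3: The coefficients.* Multiplying the bounds (12) shows that, during stage $q<Q$,

$$\|P_jz\|\le C^{q+1}\varepsilon\sqrt N(1-j/D)^{\Lambda(L)}.$$

Here $1-j/D\le(2/3)^q$, so the factor $C^q$ can be absorbed into the exponent. Thus, for $0\le j\le j_Q$,

$$\|P_jz\|\le Cx_j\sqrt{D-j},\qquad x_j=\varepsilon(1-j/D)^{\Lambda'},\qquad\Lambda'=\Lambda(L)-C_2.$$

We take $L_0$ large enough that $L\le\Lambda'\le2L$.

Let $v$ solve $P_0\Phi v=P_0z$ on the selected columns, numbered in order of selection. Its part $v_{>j}$ solves $P_j\Phi v_{>j}=P_jz$. By (G4), $\|v_{>j_Q}\|\le Cx_{j_Q}$.

For $q<Q$ and $j_q\le j\le j_{q+1}$, write $v_{>j}=a+v_{>j_{q+1}}$. The singular value bound in (12) gives $\|P_j\Phi a\|\ge c\sqrt{d_q}\|a\|$, because projecting off earlier columns of the stage only adds coefficients on those columns. By (17) and $\sqrt{NL/d_q}\le CL$,

$$\|v_{>j}\|\le C\big(x_j+L\|v_{>j_{q+1}}\|\big).$$

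Moreover, $Lx_{j_{q+1}}/x_{j_q}\le L(2/3)^L$, which is arbitrarily small for large $L_0$. Downward induction on $q$ yields $\|v_{>j_q}\|\le Cx_{j_q}$, with $C$ independent of $q$. In particular $\|v\|\le C\varepsilon$, and

$$\|v_{>j}\|\le C(x_j+Lx_{j_{q+1}})\qquad(j_q\le j\le j_{q+1}).\tag{18}$$

*Step 4: The product.* Divide stage $q<Q$ into consecutive blocks with lengths between $d_q/L$ and $3d_q/L$. Across each block, $x_j$ changes by a bounded factor. Also $\sigma_0\le x_{j_Q}/\sqrt N$, since $(2L)^{-2L}\ge L^{-3L}$. Apply the arithmetic–geometric mean inequality on each block and use (18). The product of $|v_i|+\sigma_0$ over stage $q$ is then at most

$$\prod_{j_q<i\le j_{q+1}}Cx_i\sqrt{L/d_q}\,\big(1+Lx_{j_{q+1}}/x_i\big).$$

With $s=j_{q+1}-i$, we have $x_{j_{q+1}}/x_i\le e^{-Ls/(2d_q)}$. The factors in parentheses therefore have product at most $e^{L+2d_q}\le e^{3d_q}$.

Stage $Q$ contributes at most $(Cx_{j_Q}\sqrt{L/D})^{d_Q}$. Since $\sum_qd_q\log(D/d_q)\le CD$, the full product is at most

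$$\big(C\varepsilon\sqrt{L/D}\big)^D\exp\left(\Lambda'\sum_{i=1}^D\log\max\{1-i/D,\;d_Q/D\}\right).$$

The sum is at most $D\int_0^1\log\max(s,d_Q/D)\,ds=-D+d_Q$. Finally, $\Lambda'd_Q\le2D$, $e^{-\Lambda'}\le Ce^{-L}L^{-3/2}$, and $D\ge\delta N$. This proves (16). ∎

Lemmas 2 and 4 can now be compared at every possible scale of the error.

***Theorem 1:*** Assume (1) and (5). With probability at least $1-Ce^{-cN/L}$, the bound (6) holds for every $u^B$ such that $B$ minimizes $\Pi_\sigma$ for some $\sigma\in[0,\sigma_0]$. In particular, it holds for all logarithmic minimizers in the range (7), and for all $\ell_p$ minimizers with $p$ sufficiently small, depending on the data.

*Proof:* Let $K=C_3(nL/N)^{S/D}$, where $C_3\ge1$ will be chosen below. Apply Lemma 2 with $R=2^kK\varepsilon$ and $\lambda=N+k$ for every integer $k\ge1$. The failure probabilities sum to less than $e^{-N}$. Let $B^\circ$ be the set given by Lemma 4, and put $h=u_T^{B^\circ}-f_T$.

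Suppose that a minimizing set $B$ has $E_B>K\varepsilon$. Choose $k$ so that $R/2<E_B\le R$, and use the corresponding $t$ and $m_i$. Since $\sigma_0\le t$,

$$\prod_{i\in T}(|u_i^{B^\circ}|+\sigma_0)\le2^Se^{\|h\|_1/t}\prod_{i\in T}m_i.$$

Put $x=SL/N$. As $nL/N\ge e^{L/2}$, we have $K\ge e^{x/2}$. Hence

$$\|h\|_1/t\le C\sqrt{SLN}/K\le CN\sqrt x\,e^{-x/2}\le CN.$$

Minimality gives $\Pi_0(B)\le\Pi_\sigma(B)\le\Pi_{\sigma_0}(B^\circ)$. Inserting (10) and (16), and cancelling $\prod_Tm_i$, we obtain

$$(2^kK)^D\le e^{2k}C^N(Le^L)^S$$

with $C$ independent of $C_3$. Since $D\ge3$ and $e^L=en/N$, this implies $C_3^D\le(eC)^N$. As $D\ge\delta N$, a sufficiently large $C_3$ gives a contradiction. Thus $\|u^B-f\|\le E_B\le K\varepsilon$. The statements about the priors follow from Lemma 1. ∎

For the two bounded priors, the endpoint is instead governed by the smallest entry found among all basic solutions.

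***Theorem 2:*** Assume (1) and (8), and let $f$ have unit norm and exactly $S$ nonzero entries of equal magnitude. With probability at least $1-C/N$, for all sufficiently small $\sigma$, depending on the data, every Laplace or Geman–McClure minimizer $u$ vanishes on more than half of $T$. In particular, $\|u-f\|\ge1/\sqrt2$.

*Proof:* Let $\mu_*=\min_B\mu(B)$. We have $\mu(B)^{-1}\le\sum_{i\in B}|u_i^B|^{-1}\le N\mu(B)^{-1}$. By (4), the support of either endpoint therefore satisfies $\mu(B)\le N\mu_*$.

We first bound $\mu_*$. Fix $i_0\notin T$, and consider the $W=\binom{n-S-1}{N-1}$ subsets $J\subseteq T^c\setminus\{i_0\}$ of size $N-1$. Let $\omega_J$ be a unit normal to the columns in $J$. The vector $g=y/\sqrt{1+\nu^2}$ is standard Gaussian and independent of $\Phi_{T^c}$. Put $x=nN^2/W$. By (8) and $W\ge\binom{n-S-1}{5}$, we have $x\le1/n$.

Let $X$ count the sets $J$ with $|\langle g,\omega_J\rangle|\le x$. Each is counted with probability $\pi_x=\sqrt{2/\pi}\,x(1+O(x^2))$, so $\mathbb EX\ge cnN^2$. Pairs with $|J\setminus J'|\le1$ contribute at most $2nN\,\mathbb EX$ to $\mathbb EX^2$.

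If $|J\setminus J'|=j\ge2$, condition on the common columns. The two normal lines are then independent and uniform in a space of dimension $j+1$. Their angle $\theta$ has $\sin^2\theta\sim\mathrm{Beta}(j/2,1/2)$, so $\mathbb E(1/\sin\theta)=1+O(1/j)$. Given the normals, the two inner products have joint density at most $1/(2\pi\sin\theta)$. Both sets are thus counted with probability at most $\pi_x^2(1+O(1/j))$.

For a uniformly chosen pair, $|J\cap J'|$ has mean at most $N/8$ and variance at most $N$. Hence $j\ge N/2$ for all but a fraction $O(1/N)$ of the pairs. It follows that $\operatorname{Var}X\le C(\mathbb EX)^2/N$, and so $X>0$ except with probability $C/N$.

Choose a counted set $J$ without using column $i_0$. With probability at least $1-1/N$, that column has inner product at least $1/N$ in magnitude with $\omega_J$. Its coefficient in $u^{J\cup\{i_0\}}$ is then at most $\sqrt2Nx$ in magnitude. Both endpoints consequently satisfy

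$$\mu(B)\le\sqrt2N^2x.\tag{19}$$

By (11), each entry of $u^B$ on $B$ is a shifted Cauchy variable of scale $s_B$. A fixed $B$ therefore satisfies (19) with probability at most $N^3x/s_B$. Here $s_B\ge S^{-1/2}$ unless $T\subseteq B$, in which case $s_B=\nu$. With $q=N/(n-2N)$, the number of sets with $|B\cap T|=j$ is

$$\binom Sj\binom{n-S}{N-j}\le\binom Sjq^j\,\frac{nW}N.$$

Also $q\le1/8$ and $q\le1.25N/n$. The probability that some $B$ with $|B\cap T|\ge S/2$ satisfies (19) is thus at most

$$n^2N^4\left(\sqrt S\,2^Sq^{S/2}+q^S/\nu\right)\le2n^7\,2^{-S/2}\le2/n.\qquad∎$$

It remains to show that the exponent in (6) is necessary. The argument is a standard use of Fano's inequality for approximate support recovery, as in [14].

***Theorem 3:*** Fix $\delta\in(0,1)$ and $\alpha\in(0,1/3)$. Assume (1), with $n\ge2N$, $1\le S\le(1-\delta)N$, and $\nu>0$. Suppose that, for every $S$-sparse $f$, a decoder has error at most $K\nu$ with probability at least $1-\alpha$, where $K\ge1$. Then

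$$K\ge c\,(n/S)^{(1-3\alpha)S/(N-S)}.$$

*Proof:* Draw $T$ uniformly, and give $f_T$ independent $\mathcal N(0,a^2/S)$ entries. Here $a=K\nu/\theta$ and $\theta=(\alpha^2/4)\sqrt{\alpha/2}$. By Markov's inequality, with probability at least $1-\alpha$, fewer than $\alpha S/2$ of these entries have magnitude below $\alpha^2a/(2\sqrt S)$. On that event, any set of more than $\alpha S$ entries of $f_T$ has norm greater than $2\theta a$.

Let $\hat T$ index the $S$ largest entries of the decoder's output. An error of at most $\theta a$ implies $\|f_{T\setminus\hat T}\|\le2\theta a$. Hence $|T\setminus\hat T|\le\alpha S$ with probability at least $1-2\alpha$. At most $2^S(en/(\alpha S))^{\alpha S}$ supports are this close to a given $\hat T$, so Fano's inequality gives

$$I(T;y\mid\Phi)\ge(1-3\alpha)S\log(n/S)-CS.$$

Each coordinate of $y$ has variance $a^2+\nu^2\le2a^2$, and $y$ is Gaussian given $T$ and $\Phi$. Therefore

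$$I(T;y\mid\Phi)\le\frac N2\log(2a^2)-\frac12\mathbb E\log\det\Big(\nu^2I+\frac{a^2}S\Phi_T\Phi_T^*\Big).$$

The determinant is at least $\nu^{2(N-S)}a^{2S}\det(\Phi_T^*\Phi_T/S)$, and

$$\mathbb E\log\det(\Phi_T^*\Phi_T/S)=\sum_{i=0}^{S-1}\mathbb E\log(\chi^2_{N-i}/S)\ge-CS.$$

Thus $I(T;y\mid\Phi)\le(N-S)\log(K/\theta)+CN$. Comparing the two bounds proves the claim. ∎
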